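# The right parameter values of NLP problems arising in parametric Semi-Infinite Programming: an existence criterion and the exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Nonlinear Programming (NLP) problems $P(\mathbf p)$, indexed by integer vectors $\mathbf p$, that Kostyukova, Tchemisova and Kurdina introduced for sensitivity analysis in Semi-Infinite Programming (SIP). They proved that "right" vectors $\mathbf p$ exist if the problem with all parameters equal to $n+2$ has an optimal solution satisfying a multiplier uniqueness assumption. Keeping only their standing assumptions on the data, we prove that right vectors exist if and only if $P(\mathbf p^*)$ has an optimal solution. The vector $\mathbf p^*$ is explicit, and its components exceed neither $n+1$ nor the dimension of the index space. For every fixed constraint geometry, we show that the vectors which can occur as minimal right vectors are exactly the integer points of a shifted polymatroid. We also characterize the lower-level quadratic forms for which every feasible instance with a finite value of $P(\mathbf p^*)$ has a right vector. When the lower-level cones are simplicial modulo their lineality spaces, this characterization is a finite test on the minimal zeros of copositive matrices.

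**Keywords:** Semi-Infinite Programming; Nonlinear Programming; parametric problems; copositive matrix; minimal zero; polymatroid

**AMS Subject Classification:** 90C20, 90C26, 90C31, 90C34

## 1. Introduction

A parametric SIP problem has the form
$$\min_{\varkappa\in\mathbb R^n} c(\varkappa,\varepsilon)\quad\text{s.t.}\quad f(\varkappa,\tau,\varepsilon)\le 0\quad\forall\,\tau\in T\subset\mathbb R^p .$$
The general theory and sensitivity analysis of such problems are presented in [4, 5]. When $\varepsilon$ changes, an active index $\tau_j$ may split into several active indices, and their number $p_j$ is not known in advance.

To predict these numbers, Kostyukova, Tchemisova and Kurdina [1] introduced an auxiliary NLP problem $P(\mathbf p)$, $\mathbf p=(p_j,\ j\in J)$. The vector $\mathbf p$ is *right* if this problem has an optimal solution with three properties, recalled in Section 2. Their main result [1, Theorem 4.7] states that a right vector exists if $P(n+2,\dots,n+2)$ has an optimal solution at which a certain component of the Lagrange multiplier is unique. They establish solvability when the lower-level quadratic forms are strictly copositive [1, Theorem 5.4].

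In [2], the same authors derived further sufficient conditions from a related linear-quadratic SIP problem. In [3], they gave an existence theorem and an optimality criterion for such problems. Our comparison with these two papers rests on their abstracts. The idea of using this dual problem is theirs, and Section 3 is a self-contained variant of it for which we claim no novelty.

Our aim is to replace sufficient conditions by exact ones. We study only the auxiliary problem, under the standing assumptions (S1)–(S3) of Section 2, and obtain three results.

- **Existence (Theorem 4.4).** A right vector exists if and only if $P(\mathbf p^*)$ is solvable, where $\mathbf p^*$ is explicit and $p_j^*\le\min\{p,n+1\}$. Neither multiplier uniqueness nor strict copositivity is needed.
- **Exact range (Theorems 4.4 and 4.6).** Every minimal right vector belongs to an explicit set $\mathcal P$ determined by the constraints. For each fixed constraint geometry, every element of $\mathcal P$ is the unique right vector for suitable remaining data.
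- **Exact replacement of strict copositivity (Theorems 5.1 and 5.3).** We characterize the lower-level forms for which feasibility and boundedness of $P(\mathbf p^*)$ always imply the existence of a right vector. For cones that are simplicial modulo lineality, the characterization is a finite algebraic test.

To our knowledge these statements are new, although several of the tools are known. Reduction of an indefinite quadratic problem to faces is classical [9] and underlies the convexification in [10]. Elimination of weights is the argument of [1, Lemma 4.6], and is related to the Shapley–Folkman lemma [11] and its refinement [12]. Our sharpness construction combines Rado's theorem [13] with the lifting that defines farthest-point Delaunay triangulations [14]. Convex envelopes of quadratic functions on unbounded polyhedra are studied in [17], and minimal zeros were introduced by Hildebrand [15].

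Section 2 fixes the notation, and Section 3 gives optimality conditions. Section 4 treats the existence and range of right vectors, and Section 5 treats solvability. An algorithm, examples and conclusions occupy Sections 6–8. Two longer proofs are placed in the appendices.

## 2. Problem statement

Let $I_1$, $I_2$ and $J\neq\emptyset$ be finite sets, with $I_1\cap I_2=\emptyset$ and $I=I_1\cup I_2$. The data are:

- a symmetric matrix $D\in\mathbb R^{n\times n}$, a vector $c\in\mathbb R^n$, and $q_i\in\mathbb R^n$, $\omega_i\in\mathbb R$ for $i\in I$;
- for $j\in J$, a number $m_j>0$, a vector $c_j\in\mathbb R^p$, a matrix $A_j\in\mathbb R^{n\times p}$, a cone $K_j=\{t\in\mathbb R^p: B_jt\le0\}$, and a symmetric matrix $Q_j\in\mathbb R^{p\times p}$ (denoted by $-D_j$ in [1]).

Throughout, we make the standing assumptions of [1].

**(S1)** $D$ is positive semidefinite, and $t^TQ_jt\ge0$ for all $t\in K_j$, $j\in J$.

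**(S2)** The vectors $q_i$, $i\in I_1$, are linearly independent.

**(S3)** If $\sum_{i\in I}q_i\Delta y_i=0$ and $\Delta y_i\ge0$ for $i\in I_2$, then $\sum_{i\in I}\omega_i\Delta y_i\le0$.

By the Farkas lemma, (S3) means that the set
$$X=\{x\in\mathbb R^n:\ q_i^Tx+\omega_i=0,\ i\in I_1;\ \ q_i^Tx+\omega_i\le0,\ i\in I_2\}$$
is nonempty. We call $Q_j$ *strictly copositive* if $t^TQ_jt>0$ on $K_j\setminus\{0\}$.

For a vector $\mathbf p$ of positive integers, problem $P(\mathbf p)$ in the variables $\xi=(x,t_{kj},y_{kj},y_i)$ is
$$
\begin{aligned}
\min\ &F(\xi)=\tfrac12x^TDx+\sum_{j\in J}\sum_{k=1}^{p_j}y_{kj}\big(\tfrac12t_{kj}^TQ_jt_{kj}-c_j^Tt_{kj}\big)-\sum_{i\in I}\omega_iy_i\\
\text{s.t. }&Dx+\sum_{j\in J}A_j\sum_{k=1}^{p_j}y_{kj}t_{kj}+\sum_{i\in I}q_iy_i+c=0,\\
&\sum_{k=1}^{p_j}y_{kj}=m_j,\quad y_{kj}\ge0,\quad t_{kj}\in K_j,\quad y_i\ge0\ \ (i\in I_2).
\end{aligned}\tag{1}
$$
We refer to the $t_{kj}$ as *points* and to the $y_{kj}$ as their *weights*. Feasibility does not depend on $\mathbf p$, because points can be replaced by their weighted mean and points of weight zero can be added. Inequalities between vectors are componentwise. We write $val(\mathbf p)$ for the infimum in (1), and set $\nu=\inf_{\mathbf p}val(\mathbf p)$.

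Define
$$a_j(x)=c_j+A_j^Tx,\qquad \Psi_j(t,a)=\tfrac12t^TQ_jt-a^Tt,\qquad h_j(a)=-\inf_{t\in K_j}\Psi_j(t,a).$$
Let $M_j(a)$ be the set of minimizers of $\Psi_j(\cdot,a)$ on $K_j$, and let $Z_j=\{v\in K_j:v^TQ_jv=0\}$. The index $j$ is omitted when a single pair $(Q,K)$ is considered.

The following properties of a feasible $\xi$ are required in [1]. Here $I_2^a=\{i\in I_2:y_i>0\}$.

**Property 1.** All weights $y_{kj}$ are positive.

**Property 2.** The vectors $A_j(t_{kj}-t_{1j})$, $2\le k\le p_j$, $j\in J$, and $q_i$, $i\in I_1\cup I_2^a$, are linearly independent.

**Property 3.** $t_{kj}\in M_j(a_j(x))$ whenever $y_{kj}>0$.

Since (1) involves $x$ only through $Dx$, optimal solutions are normalized in [1, (22), (25)] so that
$$x\in X,\qquad y_i(q_i^Tx+\omega_i)=0,\quad i\in I_2.\tag{2}$$

**Definition 2.1.** A feasible $\xi$ is *certified* if it satisfies (2) and has Property 3. A vector $\mathbf p$ is *right* if $P(\mathbf p)$ has a certified solution with Properties 1 and 2.

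Certified solutions are optimal; see [1, Theorem 3.6] or identity (5) below.

Finally, put
$$V_j=\operatorname{span}K_j,\quad L_j=K_j\cap(-K_j),\quad d_j=\dim V_j-\dim L_j\le\operatorname{rank}B_j,$$
$$\Lambda=\operatorname{span}(q_i,\ i\in I_1),\qquad r(S)=\dim\Big(\Lambda+\sum_{j\in S}A_jV_j\Big)-\dim\Lambda,\quad S\subset J.$$
Let $\mathcal P$ be the set of integer vectors $\mathbf p$ such that
$$1\le p_j\le\max\{1,d_j\}\quad(j\in J),\qquad \sum_{j\in S}(p_j-1)\le r(S)\quad(S\subset J).\tag{3}$$
After subtraction of $(1,\dots,1)$, these are the integer points of a polymatroid. The largest value of $p_j$ on $\mathcal P$ is
$$p_j^*=\min\big\{\max\{1,d_j\},\ r(\{j\})+1\big\}.$$

## 3. Optimality conditions for the problem $P(\mathbf p)$

Call a nonempty face $C$ of $K$ *admissible* if $Q$ is positive semidefinite on $\operatorname{span}C$. Let $\mathcal C$ be the set of admissible faces; it contains $L$. For $C\in\mathcal C$, choose matrices $E_C$ and $R_C$ such that
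$$C=\{E_C\alpha:\alpha\ge0\},\qquad t^TQt=\|R_Ct\|^2\quad\text{for }t\in\operatorname{span}C .$$
The next lemma collects standard facts (cf. [7, 9]).

**Lemma 3.1.**

(i) *We have $h(a)\le\rho$ if and only if, for every $C\in\mathcal C$, there is $w_C$ with $\frac12\|w_C\|^2\le\rho$ and $E_C^T(a-R_C^Tw_C)\le0$.*

(ii) *We have $h(a)<\infty$ if and only if $a^Tv\le0$ for all $v\in Z$. In that case $M(a)$ is a nonempty finite union of polyhedra, each contained in an admissible face, and their recession cones lie in $Z\cap a^\perp$.*

*Proof.* Let $t$ lie in the relative interior of a face $C\notin\mathcal C$, and take $l\in\operatorname{span}C$ with $l^TQl<0$. Neither $l$ nor $-l$ belongs to $K$, so the line $t+\mathbb Rl$ meets $C$ in a bounded segment. The function $\Psi(\cdot,a)$ is strictly concave on this segment. Hence it takes a smaller value at one of the endpoints, which lies in a smaller face. By induction, only admissible faces matter for $h(a)$ and $M(a)$.

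Fix $C\in\mathcal C$. If $E_C^T(a-R_C^Tw)\le0$, then for $t\in C$,
$$\Psi(t,a)\ge\tfrac12\|R_Ct\|^2-w^TR_Ct\ge-\tfrac12\|w\|^2 .$$
If $a^Tv\le0$ on $Z$, such a $w$ exists by the Farkas lemma. Then $\Psi(\cdot,a)$ is bounded below on $C$, and attains its minimum at some $t_C$ by the Frank–Wolfe theorem [6]. The first-order conditions show that $w_C=R_Ct_C$ satisfies the same linear inequality and that $\Psi(t_C,a)=-\frac12\|w_C\|^2$. The minimizers on $C$ form the polyhedron
$$\{t\in C:\ R_Ct=R_Ct_C,\ a^Tt=a^Tt_C\}.\tag{4}$$
On the other hand, $h(a)=\infty$ if $a^Tv>0$ for some $v\in Z$. Both assertions follow. ∎

Consider the dual problem
$$(SD):\qquad \min_{z\in X}\ G(z)=\tfrac12z^TDz+c^Tz+\sum_{j\in J}m_jh_j(a_j(z)).$$
Let $\xi$ be feasible in (1), and let $z\in X$ satisfy $G(z)<\infty$. Multiplying the vector equation in (1) by $z^T$ and subtracting it from $F(\xi)$ gives
$$
\begin{aligned}
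F(\xi)+G(z)={}&\tfrac12(x-z)^TD(x-z)+\sum_{j,k}y_{kj}\big[\Psi_j(t_{kj},a_j(z))+h_j(a_j(z))\big]\\
&-\sum_{i\in I_2}y_i(q_i^Tz+\omega_i).
\end{aligned}\tag{5}
$$
Each term on the right is nonnegative. Therefore $\xi$ is certified if and only if $x\in X$ and $F(\xi)+G(x)=0$. In that case $F(\xi)=\nu$.

Below, $\operatorname{cone}$ denotes the convex conic hull.

**Lemma 3.2.** *Let $u\in\operatorname{conv}M(a)$ and $v\in\operatorname{cone}(Z\cap a^\perp)$. The infimum of $\sum_ky_k\Psi(t_k,a)$, over all representations $u+v=\sum_k y_kt_k$ as a finite convex combination of points of $K$, equals $-h(a)$.*

*Proof.* The infimum is at least $-h(a)$. Write $u=\sum_k\lambda_ku_k$ as a convex combination of points of $M(a)$, and write $v=v_1+\dots+v_N$ with $N\ge1$ and $v_l\in Z\cap a^\perp$. Use the points $u_k/(1-\epsilon)$ with weights $(1-\epsilon)\lambda_k$, and the points $Nv_l/\epsilon$ with weights $\epsilon/N$. The function $\Psi(\cdot,a)$ vanishes at the latter points. Now let $\epsilon\downarrow0$. ∎

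By Lemma 3.1(i), problem $(SD)$ is equivalent to the finite convex problem
$$
(CP):\qquad
\begin{aligned}
\min\ &\tfrac12z^TDz+c^Tz+\sum_{j\in J}m_j\rho_j\\
\text{s.t. }&z\in X,\quad \tfrac12\|w_{jC}\|^2\le\rho_j,\quad E_{jC}^T\big(a_j(z)-R_{jC}^Tw_{jC}\big)\le0\quad(C\in\mathcal C_j,\ j\in J).
\end{aligned}
$$

**Proposition 3.3.** *Let (1) be feasible. Then $\nu>-\infty$ if and only if $(CP)$ is feasible. In that case $(SD)$ has an optimal solution $z$, and $G(z)=-\nu$. Moreover, there are*
$$u_j\in\operatorname{conv}M_j(a_j(z)),\qquad v_j\in\operatorname{cone}\big(Z_j\cap a_j(z)^\perp\big)$$
*and numbers $y_i$ such that*
$$Dz+\sum_{j\in J}m_jA_j(u_j+v_j)+\sum_{i\in I}q_iy_i+c=0,\qquad y_i\ge0,\quad y_i(q_i^Tz+\omega_i)=0\quad(i\in I_2).\tag{6}$$

*Proof.* If $(CP)$ is infeasible, then its linear constraints are inconsistent. The Farkas lemma gives $s_{jC}\in C$ with $R_{jC}s_{jC}=0$, and numbers $\Delta y_i$, nonnegative for $i\in I_2$, such that
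$$\sum_{j,C}A_js_{jC}+\sum_iq_i\Delta y_i=0,\qquad \sum_{j,C}c_j^Ts_{jC}+\sum_i\omega_i\Delta y_i>0 .$$
Take a feasible solution of $P(1,\dots,1)$, with points $t_j$, and put $\epsilon_j=m_j/(2|\mathcal C_j|)$. Replace $t_j$ by the point $2t_j$ of weight $m_j/2$ together with the points $\theta s_{jC}/\epsilon_j$ of weight $\epsilon_j$. Add $\theta\Delta y_i$ to $y_i$. The result is feasible for all $\theta\ge0$, and $F\to-\infty$ as $\theta\to\infty$. Thus $\nu=-\infty$.

Now let $(CP)$ be feasible. By (5), $\nu>-\infty$ and $(CP)$ is bounded below. A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum [8]. Hence $(CP)$ has an optimal solution, at which $\rho_j=h_j(a_j(z))$.

The nonlinear constraints can be made strict by increasing the $\rho_j$, so Kuhn–Tucker multipliers exist [18, Theorems 28.2, 28.3]. Denote them by $y_i$, $y_{jC}\ge0$ and $\alpha_{jC}\ge0$, and put $s_{jC}=E_{jC}\alpha_{jC}\in C$. The numbers $y_i$ satisfy the sign and complementarity conditions in (6), and
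$$
\begin{gathered}
Dz+\sum_{j,C}A_js_{jC}+\sum_iq_iy_i+c=0,\qquad \sum_Cy_{jC}=m_j,\qquad R_{jC}s_{jC}=y_{jC}w_{jC},\\
a_j(z)^Ts_{jC}=w_{jC}^TR_{jC}s_{jC},\qquad y_{jC}\big(\tfrac12\|w_{jC}\|^2-\rho_j\big)=0.
\end{gathered}
$$
If $y_{jC}>0$, then $\Psi_j(s_{jC}/y_{jC},a_j(z))=-\rho_j$, so $s_{jC}/y_{jC}\in M_j(a_j(z))$. If $y_{jC}=0$, then $s_{jC}\in Z_j\cap a_j(z)^\perp$. Defining $m_ju_j$ and $m_jv_j$ as the sums of the $s_{jC}$ of the first and second kinds gives (6).

By Lemma 3.2, there are feasible solutions with $x=z$, for suitable $\mathbf p$, that make the right side of (5) arbitrarily small. Hence $\nu=-G(z)$. ∎

**Corollary 3.4.** *Let $\xi$ be feasible with $F(\xi)=\nu$. Then $(SD)$ is solvable. For each of its optimal solutions $z$ we have $Dz=Dx$, and replacing $x$ by $z$ makes $\xi$ certified.*

*Proof.* By Proposition 3.3, all the terms on the right of (5) vanish. ∎

## 4. Properties of the problem $P(\mathbf p)$

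We first bound the number of points by the geometry of the cone.

**Lemma 4.1.** *There is a subspace $W$ such that $V=L\oplus W$ and $l^TQw=0$ for all $l\in L$, $w\in W$. The cone $K'=K\cap W$ is pointed and has dimension $d$, and $K=L+K'$.*

*Proof.* The form $Q$ is positive semidefinite on $L$. If $l\in L$ and $l^TQl=0$, then nonnegativity of the form on the line $t+\mathbb Rl$ gives $t^TQl=0$ for every $t\in K$. Hence, for each $t\in V$, there is $l_t\in L$ with $(t-l_t)^TQl=0$ for all $l\in L$. Thus $L$ and its $Q$-orthogonal subspace in $V$ together span $V$. Choose $W$ inside the latter subspace. The remaining assertions hold for every complement of $L$ in $V$. ∎

**Lemma 4.2.** *Every finite convex combination $\sum y_kt_k$ of points of $K$ equals a convex combination $\sum y'_kt'_k$ of at most $\max\{1,d\}$ points of $K$ such that*
$$\sum y'_k(t'_k)^TQt'_k\le\sum y_kt_k^TQt_k .$$

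*Proof.* Assume that all $y_k>0$. By Lemma 4.1 and convexity on $L$, the $L$-components of the $t_k$ can be replaced by their weighted mean. This common component can be added to the new points afterwards, so we may assume $t_k\in K'$. If $\sum y_kt_k=0$, use the single point $0$.

Otherwise put $s_k=y_kt_k$ and $\gamma_k=(s_k^TQs_k)^{1/2}$. The linear program
$$\min\Big\{\sum\lambda_k\gamma_k:\ \sum\lambda_ks_k=\sum s_k,\ \lambda\ge0\Big\}$$
has a basic optimal solution whose support $N$ satisfies $1\le|N|\le d$. For any positive weights $y'_k$, $k\in N$, with sum one, the points $t'_k=\lambda_ks_k/y'_k$ have the required mean. By the Cauchy–Schwarz inequality,
$$\inf_{y'}\sum_{k\in N}y'_k(t'_k)^TQt'_k=\Big(\sum\lambda_k\gamma_k\Big)^2\le\Big(\sum\gamma_k\Big)^2\le\sum\frac{\gamma_k^2}{y_k}=\sum y_kt_k^TQt_k .$$
If the $\gamma_k$ are all positive or all zero, the infimum is attained. Otherwise they are not proportional to the $y_k$, the last inequality is strict, and nearly optimal weights suffice. ∎

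**Lemma 4.3.** *Let $\xi$ be feasible in $P(\mathbf p)$. There are $\mathbf p'\in\mathcal P$ with $\mathbf p'\le\mathbf p$, and a feasible solution $\xi'$ of $P(\mathbf p')$ with the same component $x$, such that $F(\xi')\le F(\xi)$ and $\xi'$ has Properties 1 and 2. If $\xi$ is certified, so is $\xi'$.*

*Proof.* Consider all $\mathbf p'\le\mathbf p$ and all feasible $\xi'$ with the same $x$ and with $F(\xi')\le F(\xi)$. Choose a pair that minimizes $\sum_jp'_j+|I_2^a|$. Then Property 1 holds, and $p'_j\le\max\{1,d_j\}$ by Lemma 4.2.

If Property 2 fails, there is a nonzero direction $(\Delta y_{kj},\Delta y_i)$, with $\Delta y_i=0$ outside $I_1\cup I_2^a$, that preserves all the equations in (1). By (S2), it changes a weight or a variable $y_i$ with $i\in I_2^a$. The function $F$ is affine along this direction. Choose its sign so that the slope of $F$ is nonpositive.

Suppose that no sign-constrained variable decreases. Then all $\Delta y_{kj}$ vanish, and (S3) shows that the slope is zero, so we may reverse the direction. In either case we can move, without increasing $F$, until a weight or some $y_i$, $i\in I_2^a$, reaches zero. This contradicts minimality.

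Thus Property 2 holds, and it implies the remaining inequalities in (3). If $\xi$ is certified, then $F(\xi')+G(x)\le0$, so $\xi'$ is certified by (5). ∎

**Theorem 4.4.** *Under (S1)–(S3), we have $val(\mathbf p)=\nu$ for all $\mathbf p\ge\mathbf p^*$, and the following statements are equivalent:*

(a) *a right vector exists;*

(b) *a right vector exists in $\mathcal P$;*

(c) *$P(\mathbf p)$ has an optimal solution for every $\mathbf p\ge\mathbf p^*$;*

(d) *$P(\mathbf p)$ has an optimal solution for some $\mathbf p\ge\mathbf p^*$.*

*Moreover, every minimal right vector belongs to $\mathcal P$. For $\mathbf p\ge\mathbf p^*$, every optimal solution of $P(\mathbf p)$ becomes certified when $x$ is replaced by any optimal solution of $(SD)$.*

*Proof.* All elements of $\mathcal P$ are at most $\mathbf p^*$. Lemma 4.3 and the addition of zero weights therefore give $val(\mathbf p)=\nu$ for $\mathbf p\ge\mathbf p^*$. The last assertion now follows from Corollary 3.4.

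By Lemma 4.3, below every right vector there is a right vector in $\mathcal P$. This proves (a)⇒(b) and the assertion about minimal vectors. Adding zero weights gives (b)⇒(c), and (c)⇒(d) is trivial. Under (d), Corollary 3.4 gives a certified solution, and Lemma 4.3 gives (a). ∎

Theorem 4.4 contains [1, Theorem 4.7]. Indeed, $p_j^*\le n+1$, and (3) with $S=J$ implies the bound $\sum_jp_j\le n-|I_1|+|J|$ obtained there.

We next show that no element of $\mathcal P$ can be omitted, whatever the cones and matrices in the constraints are. The following lemma is proved in Appendix A.

**Lemma 4.5.** *Let $K$ be a polyhedral cone with $d\ge1$. There are $e_1,\dots,e_d\in K$, linearly independent modulo $L$, with the following property. For every nonempty $\Sigma\subset\{1,\dots,d\}$ and all points $t_k\in\theta_ke_k+L$ with $\theta_k>0$, $k\in\Sigma$, there are a strictly copositive $Q$ and a vector $a$ such that $M(a)=\{t_k:k\in\Sigma\}$.*

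**Theorem 4.6.** *Fix a positive semidefinite $D$, the data $A_j$, $K_j$, $m_j$, and vectors $q_i$ satisfying (S2). For every $\mathbf p\in\mathcal P$, there are strictly copositive $Q_j$ and data $c$, $c_j$, $\omega_i$ satisfying (S3) such that $\mathbf p$ is the only right vector, and $val(\mathbf p')>\nu$ unless $\mathbf p'\ge\mathbf p$.*

*Proof.* *Choice of the points.* For each $j$ with $p_j\ge2$, take $e_{1j},\dots,e_{d_jj}$ from Lemma 4.5.

Rado's theorem [13] states that a finite family of subspaces has linearly independent representatives if every $k$ of its members span a space of dimension at least $k$. Apply it in $\mathbb R^n/\Lambda$ to the family with $p_j-1$ copies of the image of $A_jV_j$ for each $j$. By (3), there are $g_{kj}\in V_j$, $2\le k\le p_j$, such that all the vectors $A_jg_{kj}$ are jointly independent modulo $\Lambda$.

Independence is the nonvanishing of a polynomial, so such choices are dense. We may therefore take $g_{kj}$ arbitrarily close to $e_{kj}-e_{1j}$. Put $g_{kj}=e_{kj}-e_{1j}$ for $p_j<k\le d_j$, and let $U_j=\operatorname{span}(g_{2j},\dots,g_{d_jj})$.

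For a sufficiently close choice, $V_j=\mathbb Re_{1j}\oplus U_j\oplus L_j$, and the coefficient of $e_{1j}$ in the decomposition of each $e_{kj}$ is positive. Hence there are $\theta_{kj}>0$ and points
$$t_{kj}\in(e_{1j}+U_j)\cap(\theta_{kj}e_{kj}+L_j),\qquad k=1,\dots,d_j .$$
These points are linearly independent, so the differences $t_{kj}-t_{1j}$, $k\ge2$, form a basis of $U_j$.

Expand the $g_{kj}$, $k\le p_j$, in these bases. By multilinearity of the exterior product, we can select $p_j-1$ differences for each $j$ whose images under the $A_j$ are jointly independent modulo $\Lambda$. Renumber them as $k=2,\dots,p_j$. Lemma 4.5 gives $Q_j$ and $c_j$ such that
$$M_j(c_j)=\{t_{1j},\dots,t_{p_jj}\}.$$
If $p_j=1$, the same equality is obtained with $Q_j$ the identity, $c_j=0$ and $t_{1j}=0$.

*Choice of the other data.* Set $\omega_i=0$ on $I_1$ and $\omega_i=-1$ on $I_2$, so that (S3) holds. Set
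$$c=-\sum_{j\in J}\frac{m_j}{p_j}A_j\sum_{k=1}^{p_j}t_{kj}.$$
With $x=0$, $y_i=0$ and $y_{kj}=m_j/p_j$, we get a certified solution with Properties 1 and 2. Thus $\mathbf p$ is right and $\nu=-G(0)$.

*All the points are needed.* Suppose that $val(\mathbf p')=\nu$. Take a minimizing sequence for $P(\mathbf p')$, with points $t'_{kj}$ and weights $y'_{kj}$. By (5) with $z=0$, we have $Dx\to0$, $y_i\to0$ for $i\in I_2$, and
$$y'_{kj}\big[\Psi_j(t'_{kj},c_j)+h_j(c_j)\big]\to0 .$$
By strict copositivity, the numbers $y'_{kj}\|t'_{kj}\|^2$ are bounded. Pass to a subsequence along which the weights converge. If a weight tends to zero, then $y'_{kj}t'_{kj}\to0$. Otherwise, along a further subsequence, $t'_{kj}$ tends to a point of $M_j(c_j)$.

Let $\bar y_{kj}$ be the total limiting weight at $t_{kj}$. The constraints give
$$\sum_k\bar y_{kj}=m_j,\qquad \sum_jA_j\sum_k(\bar y_{kj}-m_j/p_j)\,t_{kj}\in\Lambda .$$
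Independence modulo $\Lambda$ forces $\bar y_{kj}=m_j/p_j>0$ for all $k$ and $j$. Hence $\mathbf p'\ge\mathbf p$.

Finally, let $\mathbf p'$ be right. Then $val(\mathbf p')=\nu$, so $\mathbf p'\ge\mathbf p$. The points of the corresponding solution lie in $M_j(c_j)$ by (5) with $z=0$, and for each $j$ they are distinct by Property 2. Hence $\mathbf p'=\mathbf p$. ∎

Thus, for each fixed constraint geometry, $\mathcal P$ is exactly the set of possible minimal right vectors. In particular, no component of $\mathbf p^*$ can be lowered without losing the identity $val(\mathbf p^*)=\nu$ for some data.

## 5. On the solvability of the problem $P(\mathbf p^*)$

By Theorem 4.4, it remains to decide when a finite value of $P(\mathbf p^*)$ must be attained. The obstruction comes from the vectors $v_j$ in (6).

Call a pair $(Q,K)$ *absorbing* if
$$\operatorname{conv}M(a)+v\subset\operatorname{conv}M(a)\qquad\text{for all }a\in\mathbb R^p,\ v\in Z\cap a^\perp .$$

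**Theorem 5.1.** *Fix pairs $(Q_j,K_j)$, $j\in J$, with $Q_j$ copositive on $K_j$. The following statements are equivalent.*

(a) *All these pairs are absorbing.*

(b) *A right vector exists for every choice of $n$, $I$ and the other data satisfying (S1)–(S3) for which $P(\mathbf p^*)$ is feasible and bounded below.*

(c) *For every $j$ and $u\in K_j$, the infimum of $\sum y_kt_k^TQ_jt_k$, over all representations $u=\sum y_kt_k$ as a finite convex combination of points of $K_j$, is attained.*

*Proof.* (a)⇒(b). By Theorem 4.4, $\nu$ is finite. In Proposition 3.3 we then have $u_j+v_j\in\operatorname{conv}M_j(a_j(z))$. So (6) gives a certified solution of some $P(\mathbf p)$, and Lemma 4.3 applies.

(b)⇒(c). Take $n\ge\max\{p,|J|\}$, $I=\emptyset$ and $D=0$. Let all $m_{j'}=1$ and all $c_{j'}=0$. Let $A_j$ be injective, let $A_{j'}=0$ for $j'\ne j$, and let $c=-A_ju$. The infimum in (c) is then $2\nu$, and a certified solution attains it.

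(c)⇒(a). Let $u\in\operatorname{conv}M_j(a)$ and $v\in Z_j\cap a^\perp$. The linear part of $\sum y_k\Psi_j(t_k,a)$ is the same for all representations of $u+v$. Hence the infimum in Lemma 3.2 is attained. In a minimizing representation, all points of positive weight lie in $M_j(a)$. ∎

**Corollary 5.2.** *Assume (S1)–(S3).*

(i) *If $t^TQ_jv=0$ for all $t\in K_j$, $v\in Z_j$ and $j\in J$, then a right vector exists if and only if $P(\mathbf p^*)$ is feasible and bounded below.*

(ii) *If all $Q_j$ are strictly copositive, then a right vector exists if and only if (1) is feasible.*

*Proof.* In case (i), $M_j(a)+v\subset M_j(a)$ for $v\in Z_j\cap a^\perp$, so Theorem 5.1 applies. In case (ii), $Z_j=\{0\}$, so (i) applies. Moreover, $G$ is finite on the nonempty set $X$, and boundedness follows from (5). ∎

The hypothesis of part (i) is not necessary for absorption. We now give an exact finite test when the cone $K'$ of Lemma 4.1 is simplicial, that is, generated by $d$ linearly independent vectors $e_1,\dots,e_d$. This is the case, in particular, when the rows of $B$ are linearly independent. Put
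$$H=(e_i^TQe_k)_{i,k=1}^d .$$
A *zero* of $H$ is a vector $v\ge0$, $v\neq0$, with $v^THv=0$. It is *minimal* if the support of no zero is strictly contained in its support. We use the following facts from [15, Lemmas 2.4, 2.6, 3.7 and Corollaries 3.4, 3.6].

- A zero $v$ satisfies $Hv\ge0$, and $(Hv)_i=0$ on its support.
- There are finitely many minimal zeros up to scaling, and every zero is a sum of minimal zeros.
- If $v$ is a minimal zero with support $\sigma$, then the principal submatrix $H_\sigma$ is positive semidefinite, and its kernel is spanned by $v_\sigma$.

For a minimal zero $v$ with support $\sigma$, put $\beta=\{i:(Hv)_i>0\}$ and consider two conditions.

**(E1)** For every $i\in\beta$, there is a zero $v^i$ with $v^i_i=1$ and support contained in $\sigma\cup\{i\}$.

**(E2)** For all distinct $i,k\in\beta$, we have $(v^i)^THv^k\le(Hv^i)_k+(Hv^k)_i$.

The zero $v^i$ is unique if it exists. Indeed, if $w$ and $w'$ are two such zeros, then $w-w'$ is supported in $\sigma$, and
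$$0\le(w-w')^TH(w-w')=-2w^THw'\le0 .$$
So $w=w'+\lambda v$. Then $0=w^THw=2\lambda(Hv)_i$, which gives $\lambda=0$.

**Theorem 5.3.** *Let $Q$ be copositive on $K$, and let $K'$ be simplicial. The pair $(Q,K)$ is absorbing if and only if every minimal zero of $H$ satisfies (E1) and (E2).*

The proof is given in Appendix B.

## 6. Determination of a right vector

The following conceptual algorithm assumes only (S1)–(S3) and exact solution of its subproblems. All its subproblems are convex, but the number of admissible faces may be exponential.

**Step 1.** If (1) or $(CP)$ is infeasible, stop: no right vector exists. Otherwise find an optimal $z$ in $(CP)$ and put $a_j=a_j(z)$.

**Step 2.** For each $C\in\mathcal C_j$, find a minimizer $t_{jC}$ of $\Psi_j(\cdot,a_j)$ on $C$. Retain the faces for which the minimum equals $-h_j(a_j)$.

**Step 3.** For the retained faces, consider the linear system in $s_{jC}\in C$, $y_{jC}\ge0$ and $y_i$:
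$$
\begin{gathered}
R_{jC}s_{jC}=y_{jC}R_{jC}t_{jC},\qquad a_j^Ts_{jC}=y_{jC}\,a_j^Tt_{jC},\qquad\sum_Cy_{jC}=m_j,\\
Dz+\sum_{j,C}A_js_{jC}+\sum_iq_iy_i+c=0,\qquad y_i\ge0,\quad y_i(q_i^Tz+\omega_i)=0\quad(i\in I_2).
\end{gathered}
$$
If it is inconsistent, stop: no right vector exists. Otherwise use linear programming to find the faces for which $y_{jC}=0$ in every solution. If there are any, discard them and repeat Step 3. If there are none, average solutions to obtain one with all $y_{jC}>0$.

**Step 4.** Take $x=z$ and the points $s_{jC}/y_{jC}$ with weights $y_{jC}$. Apply the reductions in the proofs of Lemmas 4.2 and 4.3 until Properties 1 and 2 hold and $\mathbf p\in\mathcal P$.

**Proposition 6.1.** *The algorithm is finite. It returns a right vector in $\mathcal P$ whenever a right vector exists, and otherwise reports that none exists.*

*Proof.* Each repetition of Step 3 discards a face, and each reduction in Step 4 decreases $\sum_jp_j+|I_2^a|$. By (4), the solution that enters Step 4 is certified, and it remains so by (5).

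Suppose that a right vector exists. By Proposition 3.3, the algorithm passes Step 1. By Corollary 3.4, there is a certified solution with $x=z$ and positive weights. Assign each of its points to a face retained in Step 2 that contains it. For each face, sum the weights and the weighted points assigned to it. This gives a solution of the system in Step 3 in which $s_{jC}=0$ whenever $y_{jC}=0$. No face used by this solution is ever discarded, so the system never becomes inconsistent. ∎

## 7. Examples

In the first two examples, $J=\{1\}$, $I=\emptyset$, $K_1=\mathbb R^2_+$, $m_1=1$ and $D=0$.

**Example 1 (nonunique multipliers).** Let
$$n=1,\quad c=0,\quad A_1=(0\ \ 1),\quad c_1=(1,0)^T,\quad Q_1=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
A feasible solution is optimal exactly when all its points of positive weight equal $(1,0)^T$. It is certified exactly when, in addition, $x\le1$. Each such $x$ gives a Lagrange multiplier. Hence the uniqueness assumption of [1] fails at every optimal solution, whereas Theorem 4.4 applies, and $p_1=1$ is right.

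An arbitrary multiplier would not suffice. For $1<x\le2$, the point $(1,0)^T$ satisfies the Kuhn–Tucker conditions of the lower-level problem but does not solve it.

**Example 2 (no right vector).** Let
$$n=2,\quad c=(-1,-1)^T,\quad A_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad c_1=0,\quad Q_1=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
The minimal zero $(0,1)^T$ violates (E1). Here $p_1^*=2$. By Jensen's inequality, $F\ge\frac12$. This bound is approached by the points $(1/(1-\epsilon),0)^T$ and $(0,1/\epsilon)^T$ with weights $1-\epsilon$ and $\epsilon$. Equality would force all points of positive weight to equal $(1,0)^T$, which is infeasible. So no right vector exists, although $P(1)$ is solvable.

**Example 3 (the finite test).** For $b>1$, the matrix
$$H=\begin{pmatrix}1&-1&b\\-1&1&-1\\b&-1&1\end{pmatrix}$$
is copositive, with minimal zeros $(1,1,0)^T$ and $(0,1,1)^T$. For each of them, $\beta$ is a singleton and the other zero verifies (E1). The pair $(H,\mathbb R^3_+)$ is therefore absorbing, although the hypothesis of Corollary 5.2(i) fails.

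Condition (E2) does not follow from (E1). The circulant matrix $H$ with first row $(1,-\frac{\sqrt3}2,\frac12,\frac12,-\frac{\sqrt3}2)$ is copositive, and its zeros are the positive multiples of the cyclic shifts of $v=(1,\sqrt3,1,0,0)^T$ [16]. We have $Hv=(0,0,0,\frac12,\frac12)^T$. Condition (E1) holds with $v^4=(0,1,\sqrt3,1,0)^T$ and $v^5=(\sqrt3,1,0,0,1)^T$, and by symmetry it holds for all the zeros. However,
$$(v^4)^THv^5=\tfrac{1+\sqrt3}2>1=(Hv^4)_5+(Hv^5)_4 .$$

## 8. Conclusions

Under (S1)–(S3), we have obtained the following results.

- Right vectors exist exactly when $P(\mathbf p^*)$ is solvable, with no assumption on Lagrange multipliers.
- For each constraint geometry, inequalities (3) describe exactly the possible minimal right vectors.
- Absorption is the weakest condition on the lower-level pairs under which feasibility and boundedness of $P(\mathbf p^*)$ always give a right vector. For cones that are simplicial modulo lineality, it is equivalent to (E1) and (E2).

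We do not give an analogue of (E1) and (E2) for other polyhedral cones. For those, Theorem 5.1 remains valid, and Section 6 decides each individual instance.

## Appendix A. Proof of Lemma 4.5

Let $W$ be any complement of $L$ in $V$, and let $\operatorname{pr}:V\to W$ be the projection along $L$. The pointed cone $K'=K\cap W$ has a cross-section $T=K'\cap\{\ell=1\}$, where $\ell$ is linear and positive on $K'\setminus\{0\}$. This is a polytope of dimension $d-1$.

Take $d$ affinely independent vertices of $T$ and any further vertex $e$. At least two barycentric coordinates with respect to these $d$ vertices are nonzero at $e$. Their product is a quadratic function that vanishes at the $d$ vertices but not at $e$. Thus agreement with an affine function at these $d+1$ vertices is a nontrivial linear condition on a quadratic function on $\operatorname{aff}T$. There are finitely many such conditions, so we can choose a strictly concave quadratic function $\varphi$ satisfying none of them.

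The affine functions $b$ with $b\le\varphi$ at all vertices of $T$ form a nonempty polyhedron containing no lines. Let $b$ be a vertex of this polyhedron. Then $b=\varphi$ at $d$ affinely independent vertices $e_1,\dots,e_d$ of $T$, and, by the choice of $\varphi$, at no other vertex. By strict concavity, $\varphi-b$ is nonnegative on $T$ and vanishes there only at $e_1,\dots,e_d$. Its homogenization is a quadratic form $N$ on $W$ that is nonnegative on $K'$ and vanishes there exactly on the rays $\mathbb R_+e_k$.

The given points $t_k$, $k\in\Sigma$, are linearly independent. Choose $a$ with $a^Tt_k=1$ for $k\in\Sigma$. For $t\in V$, define
$$\widetilde N(t)=N(\operatorname{pr}t)+\operatorname{dist}^2\big(t,\operatorname{span}(t_k,\ k\in\Sigma)\big),\qquad t^TQt=(a^Tt)^2+\widetilde N(t),$$
and extend $Q$ arbitrarily to $\mathbb R^p$. The form $\widetilde N$ is nonnegative on $K$ and vanishes there exactly on the rays $\mathbb R_+t_k$, $k\in\Sigma$. Hence $Q$ is strictly copositive. The identity
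$$2\Psi(t,a)=(a^Tt-1)^2+\widetilde N(t)-1$$
shows that $M(a)=\{t_k:k\in\Sigma\}$. ∎

## Appendix B. Proof of Theorem 5.3

By Theorem 5.1, absorption is equivalent to statement (c) of that theorem. By Lemma 4.1 and convexity on $L$, statement (c) holds for $(Q,K)$ if and only if it holds for $(Q,K')$. We may therefore assume that $K=\mathbb R^d_+$ and $Q=H$. Let $e_i$ denote the unit vectors.

Suppose that a minimal zero $v$ satisfies (E1). For $t\in\mathbb R^d$, put $\pi t=t-\sum_{i\in\beta}t_iv^i$. This vector vanishes on $\beta$, so $(\pi t)^THv=0$. Since $(Hv^i)_i=0$ and $(v^i)^THv^i=0$, expansion gives
$$
\begin{aligned}
t^THt-(\pi t)^TH(\pi t)={}&2\sum_{i\in\beta,\ l\notin\beta}t_it_l(Hv^i)_l\\
&+2\sum_{\substack{i,k\in\beta\\ i<k}}t_it_k\big[(Hv^i)_k+(Hv^k)_i-(v^i)^THv^k\big].
\end{aligned}\tag{7}
$$

**Sufficiency.** Fix $a$ with $M(a)\ne\emptyset$, and put
$$Y=\operatorname{cone}(Z\cap a^\perp),\qquad \Pi=\operatorname{conv}M(a)+Y .$$
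We must show that $\Pi=\operatorname{conv}M(a)$.

Since $a^Tw\le0$ for every zero $w$, the cone $Y$ is generated by the minimal zeros orthogonal to $a$. By Lemma 3.1(ii), $\Pi$ is a polyhedron with recession cone $Y$ and with vertices in $M(a)$. It contains no lines, so it is the convex hull of its vertices and unbounded edges [19]. It suffices to show that each unbounded edge $t+\mathbb R_+v$ lies in $M(a)$.

Here $t\in M(a)$, and $v$ spans an extreme ray of $Y$. So $v$ is a minimal zero with $a^Tv=0$. Put
$$u=\sum_{i\in\beta}t_iv^i,\qquad s=t-u+\lambda v,$$
where $\lambda>0$ is so large that $s\ge0$. By (7) and (E2),
$$s^THs=(\pi t)^TH(\pi t)\le t^THt .$$
Also $a^Ts=a^Tt-a^Tu\ge a^Tt$. The optimality of $t$ now gives $s\in M(a)$ and $a^Tu=0$. Hence $u\in Y$.

The point $t+\lambda v$ of the edge is the midpoint of $s\in\Pi$ and $s+2u\in\Pi$. Both points therefore lie on the edge, and $u$ is a multiple of $v$. For $i\in\beta$ we have $u_i=t_i$ and $v_i=0$, so $t_i=0$. Thus $t^THv=0$, and $\Psi(\cdot,a)$ is constant on the edge, as required.

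**Necessity.** Let the pair be absorbing. Statement (c) of Theorem 5.1 passes to faces of the orthant, so every principal submatrix of $H$ is absorbing as well. We use the following consequence of absorption.

$(*)$ *If $v$ is a minimal zero, $h(a)<\infty$ and $a^Tv=0$, then some $t\in M(a)$ satisfies $t^THv=0$.*

Indeed, $\operatorname{conv}M(a)$ contains a half-line with direction $v$. By Lemma 3.1(ii), $v$ is then a sum of recession directions of the polyhedra forming $M(a)$. These directions belong to $Z$. By minimality, one of them is a positive multiple of $v$. Hence $t+\mathbb R_+v\subset M(a)$ for some $t$, and this gives $t^THv=0$.

*Proof of (E1).* Let $i\in\beta$, and restrict $H$ to $\sigma\cup\{i\}$. Suppose that no zero of this submatrix has a positive $i$-th coordinate. For $a=e_i$, Lemma 3.1(ii) gives $h(a)<\infty$. By $(*)$, there is $t\in M(a)$ with $t_i=0$, so $\Psi(t,a)\ge0$. This is impossible, since $\Psi(\epsilon e_i,a)<0$ for small $\epsilon>0$.

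*Proof of (E2).* Let $i,k\in\beta$ be distinct, and restrict $H$ to $\sigma\cup\{i,k\}$. Now $d=|\sigma|+2$ and $\beta=\{i,k\}$. The vector $\pi t$ is supported in $\sigma$, and $H_\sigma$ is positive semidefinite of rank $d-3$. Hence there is a $(d-3)\times d$ matrix $R$ such that
$$(\pi t)^TH(\pi t)=\|Rt\|^2,\qquad \ker R=\operatorname{span}(v,v^i,v^k).$$
Every $a\in v^\perp$ has a unique representation
$$a=R^T\eta-\mu_ie_i-\mu_ke_k,\qquad\eta\in\mathbb R^{d-3}.$$
By Lemma 3.1(ii), the set $\Phi=\{a\in v^\perp:h(a)<\infty\}$ is the polyhedral cone defined by
$$\eta^TRw\le\mu_iw_i+\mu_kw_k,\tag{8}$$
where $w$ runs over the minimal zeros not proportional to $v$. Each such $w$ has $(w_i,w_k)\neq0$. So the point with $\eta=0$ and $\mu_i=\mu_k=1$ is interior, and $\dim\Phi=d-1$.

For $a\in\Phi$, statement $(*)$ gives a point $s\in M(a)$ supported in $\sigma$. On vectors supported in $\sigma$ we have $\Psi(s,a)=\frac12\|Rs\|^2-\eta^TRs$. Since $Rv=0$ and $v$ is positive on $\sigma$, the matrix $R$ maps the nonnegative vectors supported in $\sigma$ onto $\mathbb R^{d-3}$. Consequently,
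$$Rs=\eta,\qquad h(a)=\tfrac12\|\eta\|^2\quad(a\in\Phi).\tag{9}$$

We claim that no facet of $\Phi$ is defined by a minimal zero $w$ with $w_i>0$ and $w_k>0$. Suppose that there is such a facet. Its relative interior is open in the subspace $\{v,w\}^\perp$ of dimension $d-2$. Take $a$ in this relative interior, with $s$ as above.

By $(*)$ applied to $w$, there is $t\in M(a)$ with $t^THw=0$. Replacing $t$ by $t+w$, we may assume $t_i,t_k>0$. Both $s$ and $t$ are subgradients of $h$ at $a$. By (9), the restriction of $h$ to $\{v,w\}^\perp$ is differentiable at $a$. Therefore $t-s\in\operatorname{span}(v,w)$, and we can write $t=o+\gamma w$, where
$$\operatorname{supp}o\subset\sigma,\qquad Ro=\eta,\qquad o^THw=0 .$$
Since $v^THw>0$, these relations determine $o$ as a linear function of $\eta$.

For $l\in\{i,k\}$ we have $t_l>0$ and $(Hw)_l=0$. The first-order conditions at $t$ give $a_l=(Ht)_l=(Ho)_l$, that is,
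$$\mu_l=(R^T\eta)_l-(Ho)_l .$$
Thus $\mu_i$ and $\mu_k$ are linear functions of $\eta$ on the relative interior of the facet. The facet then has dimension at most $d-3$, a contradiction.

Every facet of $\Phi$ is therefore defined by a zero supported in $\sigma\cup\{i\}$ or in $\sigma\cup\{k\}$ and not proportional to $v$. By uniqueness, this zero is a multiple of $v^i$ or $v^k$, and (8) reads $\mu_i\ge0$ or $\mu_k\ge0$. Hence $\Phi$ contains $R^T\eta$ for every $\eta$. By (9),
$$\eta^TRt-\tfrac12t^THt\le\tfrac12\|\eta\|^2\qquad\text{for all }\eta\text{ and all }t\ge0 .$$
Taking $\eta=Rt$ gives $(\pi t)^TH(\pi t)\le t^THt$. For $t=e_i+e_k$, identity (7) turns this inequality into (E2). ∎
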